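\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[square]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{A Short Proof for the Two-Player, Single-Item\\ All-Pay Auction with Budget Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The all-pay auction describes contests in which the loser's spending is not refunded, and budgets can change its equilibria substantially.
Liu, Qin and Wang characterized the Nash equilibria for two players, one item and complete information, under a specific tie-breaking rule, when the budgets are either unequal, or equal and at most half of the smaller valuation.
Their proof passes through eight lemmas and the known solution of the unconstrained auction.
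This paper gives a short, self-contained proof of their theorem.
It has two parts: (1) an identity for the product of the two players' regrets, valid in every equilibrium; and (2) a derivation of all cases of the theorem from that identity.
The usual analysis of gaps, interior mass points and lowest bids is not needed, and the equilibrium does not have to be guessed in advance.
\end{abstract}

\section{Introduction}
Many prizes are contested with money that cannot be recovered.
Two lobbyists seeking the same contract both pay for their campaigns, and two laboratories racing for a patent both pay for their experiments.
Neither side can spend more than it has.
The standard model of such a contest is the all-pay auction with budgets: each player chooses an affordable bid, both bids are paid, and the larger one takes the item.

\citet{liu-2025} study this auction for two players with complete information.
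Their main theorem (Theorem 1 of their paper) lists the Nash equilibria for a single item, both for unequal budgets and for small equal budgets.
It also organizes their constructions for two items, which we do not treat here.

The equilibria are easy to write down, and the difficulty is to show that there are no others.
A mixed strategy may have mass points and gaps anywhere, and the customary proof excludes these possibilities in turn.
It matches the highest bids, matches the lowest bids, removes interior mass points, removes gaps, and finally decides who has mass at the endpoints.
Budgets add cases to these steps, because a player who is already spending her budget cannot break a tie by bidding more.

\subsection{Our contribution}
We replace this sequence of steps with one calculation.
Fix an equilibrium with bid distributions $F_i$ and expected utilities $U_i$, and let $v_i$ be player $i$'s valuation.
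Call $r_i(x)=U_i+x-v_iF_{-i}(x)$ the \emph{regret} of player $i$ at the bid $x$.
Our contributions are the following.
\begin{itemize}
    \item For two players and one item, we prove that every equilibrium satisfies
    \[
        r_1(t)\,r_2(t)=U_1U_2+\int_0^t\bigl(r_1(x)+r_2(x)\bigr)\,dx \qquad (t\ge 0).
    \]
    Up to the smaller budget, everything on the right is nonnegative.
    So a single zero of one regret in that range forces one utility to be zero and determines both strategies below that point in terms of $U_1$ and $U_2$.
    \item We deduce the whole of Theorem 1 of \citet{liu-2025}, with their tie-breaking rule and their range of budgets: $B_1\ne B_2$, or $B_1=B_2\le\frac12\min\{v_1,v_2\}$.
    We prove both that the listed profiles are equilibria and that no others exist, without citing any result about auctions.
\end{itemize}

\subsection{Related work}
The equilibrium formulas in this paper are known, and our contribution is the proof.
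We review the earlier work by method.

\citet{hillman-1989} and \citet{baye-1996} solve the auction without budgets by studying supports and mass points.
\citet{che-1998} treat a common cap on bids, and \citet{szech-2015} extends their analysis to asymmetric tie-breaking.
\citet{liu-2025} also study supports, and obtain the behavior at interior bids by a reduction to \citet{baye-1996}.
Recent treatments of more general two-player auctions still begin with a lemma that excludes gaps and mass points \citep{betto-2021,ding-2026}.

A second approach goes through zero-sum games.
\citet{hart-2016} solves all-pay auctions with unequal caps by first solving the Captain Lotto games, and \citet{amir-2018} studies the uniqueness of optimal strategies in those games.
More directly, once utilities are divided by valuations, the auction is strategically zero-sum in the sense of \citet{moulin-1978}, because the two winning probabilities add up to one.
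See \citet{pavlov-2023} for the related payoff equivalence of correlated and Nash equilibria.
Equilibria are therefore interchangeable, so one can guess and verify an equilibrium, test an arbitrary equilibrium against it, and then settle the mass at the endpoints.
\citet{fan-2026} use interchangeability to prove uniqueness in contests with several battles.

This last approach is the closest to ours, and we borrow from it the idea of adding the two winning probabilities.
We add them only on the event that both bids are at most $t$, and observe that the result factors.
This removes the need for an auxiliary game or a reference equilibrium.
We are not aware of an earlier statement of the resulting identity.

\section{Preliminaries}
There are two players and one item.
Player $i\in\{1,2\}$ has a budget $B_i\ge0$ and a valuation $v_i>0$, all commonly known, and $-i$ denotes her opponent.
Put
\[
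    R_i=\min\{B_i,v_i\},\qquad L=\min\{R_1,R_2\}.
\]
The players simultaneously choose bids $x_i\in[0,B_i]$ and pay them, and the higher bidder receives the item.
Ties are resolved as in \citet{liu-2025}:
\begin{itemize}
    \item if both bids equal $L$ and $R_i>R_{-i}$, the item goes to player $i$;
    \item any other tie is decided by a fair coin.
\end{itemize}

A mixed strategy is a right-continuous distribution function $F_i$ on $[0,B_i]$, extended by $F_i(x)=1$ for $x>B_i$.
Let $X_1,X_2$ be independent bids drawn from $F_1,F_2$.
Let $W_i(x)$ be the probability that the bid $x$ wins against $F_{-i}$, so that
\[
    \Pr(X_{-i}<x)\le W_i(x)\le F_{-i}(x).
\]
The bid $x$ \emph{earns} $v_iW_i(x)-x$.
A profile $(F_1,F_2)$ is a Nash equilibrium with expected utilities $U_1,U_2$ if and only if, for both players,
\begin{equation}\label{eq:nash}
    v_iW_i(x)-x\le U_i\ \text{ for all }x\in[0,B_i],
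    \qquad
    v_iW_i(X_i)-X_i=U_i\ \text{ almost surely}.
\end{equation}
Since a player may bid $0$, we have $0\le U_i\le v_i$.
Given an equilibrium, define the regret
\[
    r_i(x)=U_i+x-v_iF_{-i}(x),\qquad x\ge0.
\]
It is what player $i$ would lose by switching to the bid $x$ if she won all ties.
Like $F_{-i}$, it is right-continuous.

The following example shows that a regret can be negative at the budget.

\medskip
\noindent\textbf{Example}:
Let $B_1=B_2=1$, $v_1=3$ and $v_2=4$.
It is an equilibrium for both players to bid $1$, with $U_1=\frac12$ and $U_2=1$.
For $x<1$ we have $r_i(x)=U_i+x>0$, whereas $r_i(1)=-v_i/2$.
Each player would like to win the tie at $1$, but neither can afford to bid more.

\section{Nash Equilibrium with One Item}
We first record the signs of the regrets, then state the identity and its consequence, and finally characterize the equilibria.
The three lemmas concern an arbitrary equilibrium, for any budgets and valuations.
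The proofs are in Appendix A.

Below her budget, a player can win ties by raising her bid slightly.
This gives the first part of Lemma \ref{lem:sign}.

\begin{lemma}\label{lem:sign}
    For each player $i$:
    \textup{(a)} $r_i(x)\ge0$ for $0\le x<B_i$;
    \textup{(b)} $r_i(X_i)\le0$ almost surely.
\end{lemma}

The next lemma is the central step.

\begin{lemma}\label{lem:identity}
    For every $t\ge0$,
    \begin{equation}\label{eq:identity}
        r_1(t)\,r_2(t)=U_1U_2+\int_0^t\bigl(r_1(x)+r_2(x)\bigr)\,dx.
    \end{equation}
\end{lemma}

For intuition, suppose that the strategies have densities $f_1,f_2$.
The product rule gives $(r_1r_2)'=r_1+r_2-v_2r_1f_1-v_1r_2f_2$, and the last two terms vanish because a player bids only where her regret is zero.
The actual proof needs no densities.
It computes the probability that the winning bid is at most $t$, and this calculation covers mass points and ties automatically.

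Together, Lemmas \ref{lem:sign} and \ref{lem:identity} show that one zero of one regret controls both players at all lower bids.

\begin{lemma}\label{lem:zero}
    Suppose that $r_j(t)=0$ for some player $j$ and some $t$ with $0\le t\le\min\{B_1,B_2\}$.
    Then $U_1U_2=0$, and
    \begin{equation}\label{eq:linear}
        F_{-i}(x)=\frac{U_i+x}{v_i}\qquad\text{for } 0\le x<t \text{ and } i\in\{1,2\}.
    \end{equation}
\end{lemma}

It remains to find a zero.
With equal budgets, any optimal bid below the budget is one.
With unequal budgets, the player with the larger budget has a zero at her valuation minus her utility.
These two observations lead to the main theorem.

\begin{theorem}[{Theorem 1 of \citealp{liu-2025}}]\label{thm:main}
    In the two-player, single-item auction of Section 2, the following hold.
    \begin{enumerate}[label=\textbf{Case (\arabic*):}, leftmargin=6em]
        \item If $B_1=B_2<\frac12\min\{v_1,v_2\}$, the only Nash equilibrium is for both players to bid their budgets.
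        \item If $B_1=B_2=\frac12\min\{v_1,v_2\}$, let $i$ be a player with $v_i\le v_{-i}$.
        The Nash equilibria are exactly the profiles in which player $-i$ bids $L$, while player $i$ bids $0$ with probability $p$ and $L$ otherwise, where $0\le p\le1-2L/v_{-i}$.
        \item If $B_1\ne B_2$, name the players $s$ and $w$ so that $B_s>B_w$.
        There is exactly one Nash equilibrium.
        It has $F_s(L)=F_w(L)=1$, and for $0\le x<L$ it is given as follows.
        \begin{itemize}
            \item \textbf{If $v_s>L$:}
            \[
                F_s(x)=\frac{x}{v_w},\qquad F_w(x)=\frac{v_s-L+x}{v_s},\qquad (U_s,U_w)=(v_s-L,\,0).
            \]
            \item \textbf{If $v_s=L$:}
            \[
                F_s(x)=\frac{v_w-L+x}{v_w},\qquad F_w(x)=\frac{x}{v_s},\qquad (U_s,U_w)=(0,\,v_w-L).
            \]
        \end{itemize}
    \end{enumerate}
\end{theorem}

In Case (2), \citet{liu-2025} write the support of $F_i$ as $\{0,L\}$.
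The value $p=0$ must be allowed, and their proof allows it.

Like the original, Theorem \ref{thm:main} does not cover equal budgets above $\frac12\min\{v_1,v_2\}$, for which see \citet{che-1998}.
Proposition 1 of \citet{liu-2025} asserts that an instance in this range has no equilibrium, namely $B_1=B_2=2$, $v_1=4$, $v_2=3$.
That instance does have an equilibrium, of the form found by Che and Gale.
Take $F_1(x)=x/3$ and $F_2(x)=(1+x)/4$ on $[0,1]$, and put each player's remaining mass at $2$.
Every bid in $(0,1]\cup\{2\}$ earns $1$ for player 1, every bid in $[0,1]\cup\{2\}$ earns $0$ for player 2, and all other bids earn less.
Theorem \ref{thm:main} is unaffected.

\section{Conclusion and Future Works}
We have reproved the single-item theorem of \citet{liu-2025} for two players whose budgets are unequal, or equal and at most half of the smaller valuation.
One identity supplies the linear form of the strategies and the vanishing of one utility, which are usually obtained from several separate arguments.
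With several items and a shared budget, a small increase in one bid may require a decrease in another, so the proof of Lemma \ref{lem:sign}(a) no longer applies.
It would be interesting to find a substitute in that setting, or an analogue of the identity for more than two players.

\clearpage
\noindent{\textbf{\Large APPENDIX}}

\vspace{10pt}
\noindent{\textbf{\large A \quad Missing proofs in Section 3}}

\vspace{5pt}
\noindent\textbf{Proof of Lemma \ref{lem:sign}}
\begin{proof}
    A bid $y\in(x,B_i]$ earns at least $v_iF_{-i}(x)-y$ and at most $U_i$.
    Letting $y\downarrow x$ gives (a).
    Part (b) follows from the equality in \eqref{eq:nash} and $W_i\le F_{-i}$.
\end{proof}

\noindent\textbf{Proof of Lemma \ref{lem:identity}}
\begin{proof}
    Both bids are at most $t$ exactly when the winner's bid is at most $t$.
    By independence and \eqref{eq:nash},
    \[
        F_1(t)F_2(t)
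        =\sum_{i=1}^2\mathbb{E}\bigl[W_i(X_i)\mathbf{1}_{X_i\le t}\bigr]
        =\sum_{i=1}^2\frac{\mathbb{E}\bigl[(U_i+X_i)\mathbf{1}_{X_i\le t}\bigr]}{v_i}
        =\sum_{i=1}^2\frac{(U_i+t)F_i(t)-\int_0^tF_i}{v_i},
    \]
    where the last step uses $\mathbb{E}[(t-X_i)^+]=\int_0^tF_i$.
    Write $g_i=v_iF_{-i}$ and $h_i(x)=U_i+x$, so that $r_i=h_i-g_i$.
    Multiplying the display by $v_1v_2$ gives the first equation below, and the second is the product rule:
    \begin{align*}
        (g_1g_2-h_1g_2-h_2g_1)(t)&=-\int_0^t(g_1+g_2),\\
        (h_1h_2)(t)&=U_1U_2+\int_0^t(h_1+h_2).
    \end{align*}
    Their sum is \eqref{eq:identity}.
\end{proof}

\noindent\textbf{Proof of Lemma \ref{lem:zero}}
\begin{proof}
    The left side of \eqref{eq:identity} is zero.
    On the right, $U_1U_2\ge0$, and $r_1,r_2\ge0$ on $[0,t)$ by Lemma \ref{lem:sign}(a).
    Hence $U_1U_2=0$, and both regrets vanish almost everywhere on $[0,t)$.
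    By right-continuity they vanish everywhere on $[0,t)$, which is \eqref{eq:linear}.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:main}}
\begin{proof}
    \textbf{Cases (1) and (2).}
    Both budgets equal $L$, all ties are fair, and $v_1,v_2\ge2L$.
    Consider an equilibrium, and let $p_k=\Pr(X_k<L)$ for $k\in\{1,2\}$.
    Since player $k$ may bid $L$,
    \begin{equation}\label{eq:cap}
        U_k\ge\Bigl(\frac{v_k}{2}-L\Bigr)+\frac{v_k\,p_{-k}}{2},
    \end{equation}
    and both terms are nonnegative.
    Suppose that $p_j>0$ for some $j$.
    By Lemma \ref{lem:sign}, $r_j$ has a zero in $[0,L)$, so $U_1U_2=0$ by Lemma \ref{lem:zero}.
    Now \eqref{eq:cap} gives $U_{-j}>0$, hence $U_j=0$, and then \eqref{eq:cap} forces $v_j=2L$ and $p_{-j}=0$.
    Against a sure bid of $L$, bids in $(0,L)$ lose money.
    So either both players bid $L$, or a player $j$ with $v_j=2L$ bids $0$ with probability $p>0$ and $L$ otherwise, while her opponent bids $L$.

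    The first profile is an equilibrium, since the bid $L$ earns $v_k/2-L\ge0$ and lower bids earn at most $0$.
    The second arises only in Case (2).
    There, player $j$ earns her maximum, $0$, at both $0$ and $L$.
    Her opponent earns $v_{-j}(1+p)/2-L$, and the supremum of what lower bids earn is $v_{-j}\,p$.
    So this profile is an equilibrium if and only if $p\le1-2L/v_{-j}$.
    As $p>0$, this requires $v_{-j}>v_j$, that is, $j=i$.

    \medskip
    \textbf{Case (3), uniqueness.}
    Consider an equilibrium, and put $T=v_s-U_s\in[0,v_s]$.
    A bid above $T$ earns player $s$ less than $U_s$, so $F_s(T)=1$.
    For player $w$, any bid $x>T$ is then worse than $(T+x)/2$, so $F_w(T)=1$.
    Thus $r_s(T)=0$.
    Since $B_w<B_s$, Lemma \ref{lem:sign}(a) gives $0\le r_s(B_w)=B_w-T$.
    Lemma \ref{lem:zero} therefore applies at $t=T$: we have $U_sU_w=0$, and \eqref{eq:linear} holds on $[0,T)$.

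    In particular $x\le v_wF_s(x)\le v_w$ on $[0,T)$, so $T\le v_w$, and altogether $T\le L$.
    If $T<L$, then $U_s=v_s-T>0$, and Lemma \ref{lem:sign}(a) gives $U_w\ge v_w-T>0$, a contradiction.
    Hence $T=L$ and $U_s=v_s-L$.
    By \eqref{eq:linear}, only $U_w$ remains to be found.
    \begin{itemize}
        \item If $v_s>L$, then $U_s>0$, so $U_w=0$.
        \item If $v_s=L$, then $L>0$.
        Let $\alpha=\Pr(X_s=L)$.
        Letting $x\uparrow L$ in \eqref{eq:linear} gives $U_w=v_w(1-\alpha)-L$.
        Since $R_w\ge L=R_s$, player $w$ wins a tie at $L$ with probability at least $\frac12$, so the bid $L$ earns her at least $v_w(1-\alpha/2)-L$.
        Hence $\alpha=0$ and $U_w=v_w-L$.
    \end{itemize}

    \textbf{Case (3), existence.}
    If $L=0$, then $B_w=0$, and player $s$ wins the tie at $0$ for free, so the profile is an equilibrium.
    Let $L>0$.
    The stated strategies have the form \eqref{eq:linear} on $[0,L)$, with $U_sU_w=0$ and $0\le U_i\le v_i-L$, so they are distribution functions on $[0,L]$.
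    We check \eqref{eq:nash} for each player $i$.
    \begin{itemize}
        \item A bid in $(0,L)$ earns exactly $U_i$.
        \item The bid $0$ earns between $0$ and $U_i$.
        Player $i$ has mass there only if $U_{-i}>0$, and then $U_i=0$.
        \item A bid $x\ge L$ earns at most $v_i-L$, which equals $U_i$ except possibly when $i=w$ and $v_s>L$.
        In that case $R_w=L<R_s$.
        So player $w$ loses the tie at $L$ and earns $0=U_w$ there, while any higher bid exceeds her budget or her valuation.
        \item Only player $s$ can have mass at $L$, and only when $v_s>L$.
        She then wins surely at $L$ and earns $v_s-L=U_s$.
        \qedhere
    \end{itemize}
\end{proof}

\end{document}
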